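# A Short Proof of the Concentration Bounds for Unigram Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Drukh and Mansour (2005) showed that, in a sample of size $m$, the Good-Turing estimator approximates the probability of the words seen exactly $k$ times with a high-probability error of $\tilde O\left(\frac{\sqrt[4]{k}}{\sqrt m}+\frac km\right)$. Combining it with the empirical frequencies, they obtained an error of $\tilde O\left(m^{-2/5}\right)$ for every $k$. We derive these results from Stirling's formula and Markov's inequality, using two lemmas of a few lines each. All words are treated alike, so the proof needs neither a truncation nor a separate argument for small $k$. The constants are explicit, and no logarithmic factor is lost.

The same method proves their bound on leave-one-out estimation of the log-loss, with a smaller power of the logarithm.

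**Keywords:** Good-Turing estimators, Poisson sampling, logarithmic loss, leave-one-out estimation

## 1. Introduction and Overview

A unigram language model regards a text as a sequence of independent draws from a distribution over words. Learning this distribution is hard because much of its mass typically lies on words that the sample contains rarely or never.

Take the sample "to be or not to be". The empirical frequencies divide all the probability among four words and leave none for the word "question". The Good-Turing rule observes that two of the six tokens are words seen only once, and reserves probability $1/3$ for new words. Drukh and Mansour (2005), cited below as DM, bounded the errors of both rules for an arbitrary distribution. This paper gives a short proof of their bounds.

### 1.1 Good-Turing Estimators

Let $M_k$ be the total probability of the words seen exactly $k$ times, and let $G_k$ be its Good-Turing estimator (Good, 1953). McAllester and Schapire (2000) bounded the error by roughly $k/\sqrt m$. The main theorem of DM (their Theorem 25) states that for $18\ln\frac{8m}{\delta}<k<\frac m2$, with probability at least $1-\delta$,

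$$|G_k-M_k|=O\left(\sqrt{\frac{\sqrt k\,\ln\frac m\delta}{m}}+\frac{k\ln\frac m\delta}{m}\right).\tag{1}$$

Together with a bound for the empirical frequencies (their Theorem 26), it gives the rate $\tilde O(m^{-2/5})$ for a combined estimator (their Theorem 29). We prove all three theorems.

The original proof of (1) rests on fourteen lemmas. It first restricts attention to words of probability close to $k/m$, using Chernoff bounds and a bin-packing argument. It then bounds the bias, passes to independent binomial counts through a theorem of Hoeffding, and treats the deviations of $G_k$ and $M_k$ separately. For small $k$, the combined estimator also needs the theorem of McAllester and Schapire.

The closest later work is that of Acharya et al. (2013); see also Orlitsky and Suresh (2015). They use Poisson sampling, under which the counts are independent and the Good-Turing estimator is unbiased. We take this idea from them. Their analysis still limits the size of the summands by tail bounds before it applies Bernstein's inequality. For the missing mass $M_0$, exponential moments were bounded without truncation by McAllester and Ortiz (2003) and by Ben-Hamou et al. (2017). For general $k$, Painsky (2022) and Yi and You (2026) bound the mean squared error, which by itself does not give a logarithmic dependence on $1/\delta$.

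Our contribution is to remove the truncation for every $k$. A word with expected count $\lambda$ enters $mM_k$ with weight $\lambda$, which can be as large as $m$, and this is why the earlier proofs truncate. In an exponential moment, however, the weight appears as a factor $e^{-t\lambda}$ multiplying a Poisson probability. The product is a rescaled Poisson probability with a different mean, so Stirling's formula bounds it uniformly in $\lambda$. Each word then contributes at most a fixed multiple of its expected count, and the expected counts sum to $m$. This one step replaces the tail bounds, the restriction to typical words, and Bernstein's inequality.

### 1.2 Logarithmic Loss

The log-loss of a learned distribution $Q$ is $\sum_w p_w\ln\frac1{q_w}$. It involves the unknown probabilities $p_w$, and is often estimated by leaving out one sample point at a time. For a family of stable algorithms, DM (Theorem 32) bound the error of this estimate by $O\big(L_{max}\sqrt{\ln^5(m/\delta)/m}\big)$, where $L_{max}$ is the largest loss of a word.

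They handle rare words by Good-Turing bounds and frequent words by McDiarmid's inequality. We handle both by one lemma on weighted sums of Good-Turing errors, which also lowers the exponent from $5$ to $3$. Their lower bounds and their a priori bound on the log-loss are separate results, which we do not revisit.

### 1.3 Model and Semantics

We follow the notation of DM. The vocabulary $V$ is finite, and the word $w$ has probability $p_w>0$. The sample $S$ consists of $m\ge2$ independent draws, of which $c_w$ equal $w$. Let $S_k=\{w:c_w=k\}$ and $n_k=|S_k|$. We put $\lambda_w=mp_w$, so that $\sum_w\lambda_w=m$.

For $\delta\in(0,1)$, the notation $\forall^\delta S$ means "with probability at least $1-\delta$", and $\tilde O$ hides powers of $\ln\frac m\delta$. Throughout,

$$\ell=\ln\frac{6\sqrt m}{\delta},\qquad\text{so that}\qquad 2\le\ell\le4\ln\frac m\delta .$$

### 1.4 Paper Organization

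Section 2 proves the two lemmas. Section 3 applies them to the three estimators, and the proof of (1) is complete at the end of Section 3.1. Section 4 treats the log-loss. Appendix A, which is not used elsewhere, removes $m$ from the logarithms in (1).

## 2. Concentration Inequalities

Let $Z$ be a Poisson variable with mean $\lambda$, and write $\pi_j(\lambda)=P(Z=j)=e^{-\lambda}\lambda^j/j!$. For $j\ge1$, the definition and Stirling's formula give, respectively,

$$j\,\pi_j(\lambda)=\lambda\,\pi_{j-1}(\lambda),\tag{2}$$

$$\frac1{3\sqrt j}\le\pi_j(j)\le\frac1{\sqrt{2j}}.\tag{3}$$

The first lemma takes the place of truncation.

**Lemma 1** *For any integer $j\ge0$, any $\lambda\ge0$ and any $s>-1$,*

$$\pi_j(\lambda)\,e^{-s\lambda}\le\frac{(1+s)^{-j}}{\sqrt{j+1}}.$$

**Proof** The left side equals $(1+s)^{-j}\pi_j((1+s)\lambda)$. We have $\pi_0\le1$. For $j\ge1$, the function $\pi_j$ is maximal at $j$, where it is at most $1/\sqrt{j+1}$ by (3). ■

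The second lemma reduces a sum over the vocabulary to a single Poisson variable. It is the standard Poisson comparison (Mitzenmacher and Upfal, 2005, Chapter 5) followed by Markov's inequality. Lemma 8 of DM is a binomial counterpart.

**Lemma 2** *Let $y(\lambda,j)$ be a real function, let $Y=y(\lambda,Z)$, and let $t,a>0$. Suppose that $E[e^{\pm tY}]\le e^{a\lambda}$ for both signs and all $\lambda>0$. Then*

$$\forall^\delta S,\qquad\left|\frac1m\sum_{w\in V}y(\lambda_w,c_w)\right|\le\frac at+\frac{\ell}{tm}.$$

**Proof** Let $F=\sum_wy(\lambda_w,c_w)$. A vector of counts $(j_w)$ with $\sum_wj_w=m$ has probability

$$m!\prod_w\frac{p_w^{j_w}}{j_w!}=\frac1{\pi_m(m)}\prod_w\pi_{j_w}(\lambda_w).\tag{4}$$

Write $E[e^{\pm tF}]$ as a sum over these vectors, and drop the constraint $\sum_wj_w=m$. This only adds positive terms, so by (3),

$$E[e^{\pm tF}]\le3\sqrt m\,\prod_w\sum_{j\ge0}\pi_j(\lambda_w)e^{\pm ty(\lambda_w,j)}\le3\sqrt m\,e^{am}.$$

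By Markov's inequality, each of the two events $\pm tF>am+\ell$ has probability at most $3\sqrt m\,e^{-\ell}=\delta/2$. ■

## 3. K-Hitting Mass Estimation

In this section we apply Lemma 2 twice, once to the Good-Turing estimator and once to the empirical frequencies. The bound for the combined estimator follows by substitution.

**Definition 3** *The $k$-hitting mass, its empirical frequencies estimator, and the two forms of its Good-Turing estimator are*

$$M_k=\sum_{w\in S_k}p_w,\qquad\hat M_k=\frac km\,n_k,\qquad H_k=\frac{k+1}{m}\,n_{k+1},\qquad G_k=\frac{k+1}{m-k}\,n_{k+1}.$$

The usual form is $H_k$, while DM use $G_k$, which is defined for $k<m$.

### 3.1 Good-Turing Estimator

The following theorem contains (1), and needs no lower bound on $k$.

**Theorem 4** *Let $0\le k\le\frac m2$ and $r=k+1$. Then $\forall^\delta S$:*

$$|H_k-M_k|\le3\sqrt{\frac{\sqrt r\,\ell}{m}}+\frac{2r\ell}{m},\qquad\quad|G_k-M_k|\le6\sqrt{\frac{\sqrt r\,\ell}{m}}+\frac{5r\ell}{m}.$$

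**Proof** Take $y(\lambda,j)=r\,\mathbf 1\{j=r\}-\lambda\,\mathbf 1\{j=k\}$, so that $\frac1m\sum_wy(\lambda_w,c_w)=H_k-M_k$. Let $\phi(s)=E[e^{sY}]$. Then $\phi(0)=1$, and $\phi'(0)=r\pi_r(\lambda)-\lambda\pi_k(\lambda)=0$ by (2). For $|s|\le\frac1{2r}$, Equation (2) and Lemma 1 give

$$\begin{aligned}\phi''(s)&=r^2\pi_r(\lambda)e^{sr}+\lambda^2\pi_k(\lambda)e^{-s\lambda}\\&=\lambda r\left(\pi_k(\lambda)e^{sr}+\pi_r(\lambda)e^{-s\lambda}\right)\\&\le\lambda\sqrt r\left(e^{sr}+(1+s)^{-r}\right)\le4\lambda\sqrt r,\end{aligned}$$

where the last step uses $e^{1/2}\le2$ and $(1+s)^r\ge1+rs\ge\frac12$. By Taylor's theorem,

$$E[e^{\pm tY}]\le1+2\sqrt r\,t^2\lambda\le e^{2\sqrt r\,t^2\lambda}\qquad\text{for }0<t\le\tfrac1{2r}.\tag{5}$$

Lemma 2 now yields $|H_k-M_k|\le2\sqrt r\,t+\frac\ell{tm}$. The choice $t=\min\left\{\sqrt{\frac{\ell}{m\sqrt r}},\frac1{2r}\right\}$ proves the first bound. The second follows from it, since $\ell\ge2$ and

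$$|G_k-M_k|=\frac{|m(H_k-M_k)+kM_k|}{m-k}\le2|H_k-M_k|+\frac{2k}m.\tag{6}$$

■

### 3.2 Empirical Frequencies Estimator

The next theorem improves both terms in Theorem 26 of DM by a factor of order $\sqrt{\ln\frac m\delta}$, and holds for all positive $k$.

**Theorem 5** *For $1\le k\le m$,*

$$\forall^\delta S,\qquad|\hat M_k-M_k|\le\frac4k+\frac{2\sqrt k\,\ell}{m}.$$

**Proof** Take $y(\lambda,j)=(k-\lambda)\mathbf 1\{j=k\}$, so that $\frac1m\sum_wy(\lambda_w,c_w)=\hat M_k-M_k$. Let $t=\frac1{2\sqrt k}$ and $s=\pm t$. By (2) and Lemma 1,

$$E[e^{sY}]-1\le\pi_k(\lambda)e^{s(k-\lambda)}=\frac\lambda k\,e^{sk}\,\pi_{k-1}(\lambda)e^{-s\lambda}\le\frac{\lambda(1+s)}{k^{3/2}}\left(\frac{e^s}{1+s}\right)^k.$$

Since $\frac{e^s}{1+s}\le e^{s^2}$ for $|s|\le\frac12$, the right side is at most $\frac32e^{1/4}k^{-3/2}\lambda\le2k^{-3/2}\lambda$. Apply Lemma 2 with $a=2k^{-3/2}$. ■

### 3.3 Combined Estimator

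The leading terms of the two bounds meet at $k=m^{2/5}$, where the estimator of DM switches rules.

**Definition 6** *Let $\tilde M_k=G_k$ for $k\le m^{2/5}$, and $\tilde M_k=\hat M_k$ otherwise.*

**Theorem 7** *For every $k\in\{0,\dots,m\}$,*

$$\forall^\delta S,\qquad|\tilde M_k-M_k|\le\frac{8\sqrt\ell}{m^{2/5}}+\frac{10\,\ell}{\sqrt m}=\tilde O\left(m^{-2/5}\right).$$

**Proof** An integer $k\le m^{2/5}$ satisfies $k\le\frac m2$ and $k+1\le2m^{2/5}$. Theorem 4 then bounds the error by $8\sqrt\ell\,m^{-2/5}+10\ell m^{-3/5}$. For $m^{2/5}<k\le m$, Theorem 5 bounds it by $4m^{-2/5}+2\ell m^{-1/2}$. ■

## 4. Leave-One-Out Estimation of Log-Loss

In this section we derive Theorem 32 of DM from Lemma 2. We first recall their setting.

**Definition 8** *Given $S$, a learning algorithm specifies for each count $k$ the probability $q(k)$ of a word with that count. Let $q'(k)$ be the probability that such a word receives when one of its occurrences is deleted from $S$. Put $L(k)=\ln\frac1{q(k)}$, $L'(k)=\ln\frac1{q'(k)}$, and $L_{max}=\max_k\max\{L(k),L'(k+1)\}$. The log-loss and its leave-one-out estimate are*

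$$L=\sum_{k=0}^mM_kL(k),\qquad L_{\text{leave-one}}=\sum_{k=0}^{m-1}H_kL'(k+1).$$

Let $b=\ln\frac{4m}\delta$ and $\Delta_k=L'(k+1)-L(k)$. The assumptions of DM (their Equations 10–12) are as follows.

1. For some fixed $\alpha,\beta\in[0,1]$ and all $k\ge b$, we have $q(k)=\frac{k-\alpha}{m-\beta}$. As in DM, this rule also applies to the shortened sample, so $q'(k+1)=\frac{k-\alpha}{m-1-\beta}$.
2. For $2\le k\le10b$, we have $|\Delta_k|=O(1/m)$. If $n_1>0$, then $|\Delta_0|$ and $|\Delta_1|$ are $O(1/n_1)$.

**Theorem 9** *Under these assumptions,*

$$\forall^\delta S,\qquad|L-L_{\text{leave-one}}|=O\left(L_{max}\sqrt{\frac{(\ln\frac m\delta)^3}{m}}\right).$$

Write $D_k=H_k-M_k$. The next lemma bounds weighted sums of these errors. It uses the identity $E[Zf(Z-1)]=\lambda E[f(Z)]$, a consequence of (2) familiar from Robbins (1956) and Chen (1975).

**Lemma 10** *Let $A>0$, and let $f$ be a non-random function with $|f(j)|\le A$ for $j\ge0$ and $j\,|f(j)-f(j-1)|\le A$ for $j\ge1$. Then*

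$$\forall^\delta S,\qquad\left|\sum_{k=0}^mf(k)D_k\right|\le A\left(6\sqrt{\frac\ell m}+\frac{2\ell}m\right).$$

**Proof** By scaling, assume $A=1$. Take $y(\lambda,j)=jf(j-1)-\lambda f(j)$, where the first term is $0$ for $j=0$. Then $\frac1m\sum_wy(\lambda_w,c_w)=\sum_kf(k)D_k$. Moreover, $E[Y]=0$ and $|Y|\le|Z-\lambda|+\mathbf 1\{Z\ge1\}$.

Let $0<t\le\frac12$. Jensen's inequality gives $E[e^{\mp tY}]\ge1$. Together with the convexity of $\cosh$, this implies

$$\begin{aligned}E[e^{\pm tY}]&\le2E[\cosh(tY)]-1\\&\le E[\cosh(2t(Z-\lambda))]+P(Z\ge1)(\cosh(2t)-1)\\&\le e^{4t^2\lambda}+4t^2\lambda\le e^{8t^2\lambda}.\end{aligned}$$

The third inequality uses $E[e^{s(Z-\lambda)}]=e^{\lambda(e^s-1-s)}$, the bound $e^s-1-s\le s^2$ for $|s|\le1$, and $P(Z\ge1)\le\lambda$. Apply Lemma 2 with $a=8t^2$ and $t=\frac12\min\{1,\sqrt{\ell/m}\}$. ■

**Proof of Theorem 9** Let $\varepsilon=\sqrt{b^3/m}$. We show that the error is $O(L_{max}\varepsilon)$. Since $\sum_kM_k=\sum_kH_k=1$, both losses lie in $[0,L_{max}]$, so we may assume $b^3\le m$. As $b>2$, this forces $m>8$ and hence $b>3$. With $K=\lceil b\rceil$, Assumption 1 gives

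$$L_{max}\ge L(K)\ge\ln\frac{b^3-1}{b+1}\ge1.$$

Let $f(k)=L(k)$ for $K\le k\le m$. Extend $f$ by $L(K)$ below this range and by $L(m)$ above it. Then

$$L_{\text{leave-one}}-L=\sum_{k=0}^mf(k)D_k+\sum_{k<K}\big(L(k)-L(K)\big)D_k+\sum_{k=0}^{m-1}H_k\Delta_k.\tag{7}$$

We bound each sum with failure probability at most $\delta/3$.

*The first sum.* By Assumption 1, $f$ is non-random and $|f|\le L(K)$. For $K<j\le m$,

$$j\,|f(j)-f(j-1)|=j\ln\frac{j-\alpha}{j-1-\alpha}\le\frac j{j-2}\le2,$$

and the other increments vanish. Lemma 10 with $A=2L(K)$ bounds the sum by $O(L_{max}\sqrt{b/m})$.

*The second sum.* Consider the $2^K$ functions that take values $\pm1$ for $k<K$ and vanish for $k\ge K$. Each satisfies the conditions of Lemma 10 with $A=2K$. Apply the lemma to each with $2^{-K}\delta/3$ in place of $\delta$, which replaces $\ell$ by $O(b)$. One of these functions matches the signs of the $D_k$, so

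$$\forall^{\delta/3}S,\qquad\sum_{k<K}|D_k|=O\left(K\sqrt{b/m}\right)=O(\varepsilon).\tag{8}$$

Since $|L(k)-L(K)|\le L_{max}$, the second sum is $O(L_{max}\varepsilon)$.

*The third sum.* The two assumptions give $|\Delta_k|=O(1/m)$ for all $k\ge2$, so these terms total $O(1/m)$. The probability that $S_1$ contains a word with $p_w>\frac b{m-1}$ is at most

$$\sum_{w:\,p_w>b/(m-1)}mp_w(1-p_w)^{m-1}\le me^{-b}=\frac\delta4.$$

Outside this event, $H_1=D_1+M_1\le|D_1|+\frac{n_1b}{m-1}$. Also, $H_0=\frac{n_1}m$. By Assumption 2, both $n_1|\Delta_0|$ and $n_1|\Delta_1|$ are $O(1)$, and this is trivial when $n_1=0$. Hence

$$H_0|\Delta_0|+H_1|\Delta_1|\le L_{max}|D_1|+O(b/m).$$

By (8) and $L_{max}\ge1$, the third sum is also $O(L_{max}\varepsilon)$. ■

## Appendix A. Removing the Sample Size from the Logarithm

The dependence of $\ell$ on $m$ comes only from the factor $3\sqrt m$ in Lemma 2. For a set of words of probability at most $\frac12$, the Poisson comparison is known to cost only a constant factor (see Dümbgen et al., 2021). Combining this with (5) sharpens Theorem 4.

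**Theorem 11** *Theorem 4 remains true if $\ell$ is replaced by $\ell_0=\ln\frac{30}\delta$ and both bounds are multiplied by $3$.*

**Proof** List the words, and find the first one at which the cumulative probability exceeds $\frac12$. This splits $V$ into that word and two sets of probability at most $\frac12$. Let $U$ be one of the three parts. Put $\mu=m-\sum_{w\in U}\lambda_w$ and $F_U=\sum_{w\in U}y(\lambda_w,c_w)$, with $y$ as in the proof of Theorem 4.

Merge the words outside $U$ into one. By (4), a vector of counts $(j_w)_{w\in U}$ with total $j\le m$ has probability

$$\frac{\pi_{m-j}(\mu)}{\pi_m(m)}\prod_{w\in U}\pi_{j_w}(\lambda_w).$$

We claim that $\pi_{m-j}(\mu)\le\sqrt{2/m}$ whenever $F_U\ne0$. If $U$ has probability at most $\frac12$, then $\mu\ge\frac m2$. The Poisson distribution has a mode at $\lfloor\mu\rfloor$, so Lemma 1 gives $\pi_{m-j}(\mu)\le\pi_{\lfloor\mu\rfloor}(\mu)\le\mu^{-1/2}$. If $U$ is a single word, then $F_U\ne0$ forces $j\le k+1$, and Lemma 1 gives $\pi_{m-j}(\mu)\le(m-k)^{-1/2}$. This proves the claim.

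By (3), the ratio above is at most $3\sqrt2<5$ on these vectors. For $0<t\le\frac1{2r}$ and $a=2\sqrt r\,t^2$, Equation (5) therefore gives

$$E\left[e^{\pm tF_U}\mathbf 1\{F_U\ne0\}\right]\le5e^{am}.$$

Thus $P(t|F_U|>am+\ell_0)\le10e^{-\ell_0}=\delta/3$. Adding the three parts, we have $\forall^\delta S$, $|H_k-M_k|\le3\left(\frac at+\frac{\ell_0}{tm}\right)$. Choose $t$ as in Theorem 4 with $\ell_0$ in place of $\ell$, and use (6). ■
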